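# A short proof that BLP's fixed-point iteration converges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zerecero (2025) showed that the BLP inversion operator is not a contraction mapping, and that its iterates still converge to a unique fixed point from every starting value. I give an elementary, self-contained proof, for any distribution of random coefficients and any strictly positive market shares, including the outside share. Measured relative to the solution, one BLP step is a harmonic mean of arithmetic means, and convergence follows from the inequality between these two means. The proof uses no derivatives and no fixed-point theorem. It also shows that the local convergence factor bounds the decay of a suitable multiplicative error from the first iteration onward.

**JEL Codes:** C25, L13

**Keywords:** BLP, Demand inversion, Global convergence, Harmonic mean

Berry, Levinsohn, and Pakes (1995), hereafter BLP, recover mean utilities $\delta\in\mathbb R^J$ from observed shares $\hat{\mathbf s}$ by iterating

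$$T(\delta)=\delta+\log\hat{\mathbf s}-\log\mathcal S(\delta),\tag{1}$$

where $\mathcal S(\delta)$ collects the shares predicted by the random coefficient logit model. Although $T$ is usually called a contraction, Zerecero (2025, Proposition 1) points out that it is not one, and that BLP's theorem concerns a truncated operator. He then proves that iterating (1) converges all the same.

This note gives a simpler proof of that proposition. Record the error in product $k$ as the ratio $x_k=\exp(\delta_k-\delta_k^*)$, where $\delta^*$ is the solution, and set $x_0=1$ for the outside good. One application of $T$ takes an arithmetic mean of these ratios across goods, and then a harmonic mean across consumers. The weights do not depend on $\delta$. The outside good has positive weight and no error, so each step removes at least a fixed fraction of the largest error.

That is the entire convergence argument (Lemma 2), and it also gives uniqueness. Existence takes one more paragraph (Lemma 1), so not even BLP's theorem is needed. The only tools are the inequality between harmonic and arithmetic means, bounded convergence, and the convergence of bounded monotone sequences.

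## 1 The model

There are $J\ge1$ products and an outside good, labeled $0$. Consumer $i$ has a taste vector $\boldsymbol\mu_i\in\mathbb R^J$ drawn from a probability distribution $F$, and $\mathbb E$ denotes expectation under $F$. I place no restriction on $F$. In particular, it may be the empirical distribution of simulation draws, and it need not have any moments. The choice probabilities are

$$\pi_{ij}(\delta)=\frac{\exp(\delta_j+\mu_{ij})}{D_i(\delta)},\qquad \pi_{i0}(\delta)=\frac1{D_i(\delta)},\qquad D_i(\delta)=1+\sum_{k=1}^J\exp(\delta_k+\mu_{ik}).$$

The predicted shares $\mathcal S_j(\delta)=\mathbb E[\pi_{ij}(\delta)]$ are positive, and they are continuous by bounded convergence. Hence $T$ is continuous.

Throughout, the observed shares $\hat s_0,\hat s_1,\dots,\hat s_J$ are strictly positive and sum to one. Zerecero (2025) assumes the same, and no other shares can be matched by the model. The vectors in (1) have components $j=1,\dots,J$, and $\delta^*$ is a fixed point of $T$ exactly when $\mathcal S(\delta^*)=\hat{\mathbf s}$.

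**What do earlier proofs need?** Zerecero (2025) takes existence and uniqueness from BLP. He computes the Jacobian of $T$ and obtains nonexpansiveness from the mean value theorem. He then derives local stability from a spectral radius bound, an adapted norm, and Banach's theorem. A connectedness theorem of Bifulco, Glück, Krebs, and Kukharskyy (2025) makes the convergence global.

The shortest earlier route I know is to restrict $T$ to a cube centered at the solution. Jin (2026, Theorem D.1) shows that $T$ maps such a cube into itself and is a contraction there. This suffices, because the cube can be chosen to contain the starting value. The route presupposes that the solution exists, and it needs a Lipschitz constant below one on the whole cube. The standard way to get that constant is to differentiate the shares, bound the Jacobian uniformly over the cube, and apply the mean value theorem. The constant tends to one as the cube grows. Lemma 2 replaces these steps with one identity and one classical inequality, and its constant serves for all of $\mathbb R^J$.[^1]

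Several ingredients have precedents. Existence goes back to Berry (1994), and I prove it by the familiar device of monotone iteration, as used by Yates (1995). The closest relative of Lemma 2 that I know is inequality (18) of Piotrowski and Cavalcante (2021). For positive concave maps, it also shrinks a multiplicative error by a fixed factor, which they obtain by compactness on a given set. The link between BLP's iteration and Sinkhorn's matrix scaling algorithm is discussed by Bonnet et al. (2022) and Qu et al. (2023). In that literature, Jensen's inequality is a standard way to bound the scaling factors (see Nutz, 2021), and the symmetry used in Proposition 2 underlies the asymptotic rates of Knight (2008) and Qu et al. (2023).

[^1]: Fukasawa (2027, Appendix A.1) also discusses the restriction needed to make $T$ a contraction. His main subject is a modified iteration with an outside-share term. His footnote 16 reports that a 2026 paper by Zerecero proves global convergence of the modified iteration through nonexpansiveness. I know that paper only from this description.

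## 2 Convergence of the unbounded iteration

This section states the results, and the Appendix proves them. Given a fixed point $\delta^*$, write $\pi_{ik}^*=\pi_{ik}(\delta^*)$. For $1\le j\le J$ and $0\le k\le J$, define

$$\mathbb E_j[Z_i]:=\frac{\mathbb E[\pi^*_{ij}Z_i]}{\hat s_j},\qquad P_{jk}:=\mathbb E_j[\pi^*_{ik}].$$

Because $\mathbb E[\pi_{ij}^*]=\hat s_j$, the operator $\mathbb E_j$ is an expectation: it averages over the buyers of product $j$. The number $P_{jk}$ is the probability that such a buyer would choose $k$ after a fresh draw of the logit errors. Thus $P_{jk}>0$ and $\sum_{k=0}^JP_{jk}=1$.

**Proposition 1.** *For any distribution $F$ and any strictly positive shares $\hat s_0,\dots,\hat s_J$ summing to one:*

(i) *$T$ is not a contraction mapping on $\mathbb R^J$ in any norm.*

(ii) *$T$ has exactly one fixed point $\delta^*$, and the iterates $\delta^{t+1}=T(\delta^t)$ converge to it from every $\delta^0\in\mathbb R^J$. More precisely, with $q:=1-\min_jP_{j0}<1$,*

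$$\|\delta^t-\delta^*\|_\infty\le q^t\left(e^{\|\delta^0-\delta^*\|_\infty}-1\right).\tag{2}$$

This is Zerecero's Proposition 1, with an explicit error bound added. The proof tracks the multiplicative errors

$$r_j(\delta):=e^{|\delta_j-\delta_j^*|}-1,\qquad j=1,\dots,J.$$

It shows that $r(T(\delta))\le\mathbf P\,r(\delta)$ componentwise, where $\mathbf P=(P_{jk})_{j,k=1}^J$ omits the outside good's column. Each row of $\mathbf P$ sums to at most $q$.

The matrix $\mathbf P$ turns out to be the Jacobian of $T$ at $\delta^*$. Its spectral radius $\rho$, which Zerecero uses to describe convergence near the solution, therefore controls the iteration everywhere. Let $\|v\|_s^2:=\sum_{j=1}^J\hat s_jv_j^2$.

**Proposition 2.** *Under the assumptions of Proposition 1, $\mathbf P=\nabla T(\delta^*)$ and $1-\hat s_0\le\rho\le q$. For every $\delta\in\mathbb R^J$,*

$$\|r(T(\delta))\|_s\le\rho\,\|r(\delta)\|_s,\tag{3}$$

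*and no constant smaller than $\rho$ has this property.*

The bound $\rho\le q$ is Zerecero's Proposition 2 in different notation. By (3), any upper bound on the local factor $\rho$ is also a global bound for the error $r$.

**The nested logit variant.** Zerecero remarks that his reasoning extends to the model of Grigolon and Verboven (2014). The present argument does too. Partition the products into nests, and let the nesting parameter be $1-\lambda$. Put $I_{ig}(\delta)=\sum_{k\in g}e^{(\delta_k+\mu_{ik})/\lambda}$. For product $j$ in nest $g$, the choice probabilities become

$$\pi_{ij}=\frac{e^{(\delta_j+\mu_{ij})/\lambda}}{I_{ig}^{1-\lambda}\left(1+\sum_hI_{ih}^\lambda\right)},\qquad\pi_{i0}=\frac1{1+\sum_hI_{ih}^\lambda}.\tag{4}$$

**Proposition 3.** *In model (4), for any $\lambda\in(0,1]$, any $F$, and any strictly positive shares summing to one, the damped operator $T_\lambda(\delta)=\delta+\lambda(\log\hat{\mathbf s}-\log\mathcal S(\delta))$ has a unique fixed point. Its iterates converge to that point from every starting value.*

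## 3 Conclusion

With positive shares, BLP's iteration converges because each step averages the current errors with the error of the outside good, which is zero. Written in ratios to the solution, the averages have fixed weights, and an elementary inequality gives global convergence at a geometric rate.

## APPENDIX

The only inequality needed for Proposition 1 is that a harmonic mean never exceeds the arithmetic mean. If a positive random variable $Z$ is bounded and bounded away from zero, then

$$\mathbb E[Z]\;\mathbb E[1/Z]\ge1.\tag{5}$$

To see this, take expectations in $Z/m+m/Z\ge2$ with $m=\mathbb E[Z]$. The inequality holds under any probability distribution.

### Proof of Proposition 1

**Lemma 1** (Existence). *$T$ has a fixed point.*

*Proof.* Call $\delta$ *low* if $\mathcal S_j(\delta)\le\hat s_j$ for all $j\ge1$. By bounded convergence, $(-c,\dots,-c)$ is low for large $c$. If $\delta$ is low, then $T(\delta)\ge\delta$. Passing from $\delta$ to $T(\delta)$ therefore does not decrease the denominator of $\pi_{ij}$, while it multiplies the numerator by $\hat s_j/\mathcal S_j(\delta)$. Hence $\mathcal S_j(T(\delta))\le\hat s_j$, so $T(\delta)$ is low too.

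The iterates from a low point are thus nondecreasing and satisfy $\mathcal S_0(\delta^t)\ge\hat s_0>0$. No coordinate tends to $+\infty$, since bounded convergence would then give $\mathcal S_0(\delta^t)\to0$. So these iterates converge, and their limit is a fixed point because $T$ is continuous. □

**Lemma 2** (One step averages the errors). *Let $\delta^*$ be any fixed point. For all $\delta\in\mathbb R^J$ and $1\le j\le J$,*

$$r_j(T(\delta))\le\sum_{k=1}^JP_{jk}\,r_k(\delta).$$

*Proof.* Put $x_0=1$ and $x_k=e^{\delta_k-\delta_k^*}$ for $k\ge1$, and let

$$A_i:=\frac{D_i(\delta)}{D_i(\delta^*)}=\sum_{k=0}^J\pi_{ik}^*x_k .$$

This is an arithmetic mean of the $x_k$, so it lies between the smallest and the largest of them. Since $\pi_{ij}(\delta)=\pi_{ij}^*x_j/A_i$, we have $\mathcal S_j(\delta)=\hat s_jx_j\,\mathbb E_j[1/A_i]$. The updated ratio is therefore a harmonic mean:

$$y_j:=e^{T_j(\delta)-\delta_j^*}=\frac{x_j\hat s_j}{\mathcal S_j(\delta)}=\frac1{\mathbb E_j[1/A_i]}.$$

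Applied across consumers, (5) gives $y_j\le\mathbb E_j[A_i]$. Applied across goods, it gives $1/A_i\le\sum_{k=0}^J\pi_{ik}^*/x_k$. Hence

$$y_j\le\sum_{k=0}^JP_{jk}\,x_k,\qquad\frac1{y_j}\le\sum_{k=0}^JP_{jk}\,\frac1{x_k}.\tag{6}$$

Now $x_0=1$, and $\max\{x_k,1/x_k\}=1+r_k(\delta)$ for $k\ge1$. Both sums in (6) are thus at most $1+\sum_{k=1}^JP_{jk}r_k(\delta)$. The claim follows because $\max\{y_j,1/y_j\}=1+r_j(T(\delta))$. □

*Proof of Proposition 1.* (i) Let $\mathbf 1=(1,\dots,1)$. For $j\ge1$, the probability $\pi_{ij}(c\mathbf 1)=e^{\mu_{ij}}/(e^{-c}+\sum_ke^{\mu_{ik}})$ increases with $c$. So $0<\mathcal S_j(0)\le\mathcal S_j(c\mathbf 1)\le1$ for $c\ge0$, and $T(c\mathbf 1)-T(0)=c\mathbf 1+O(1)$ as $c\to\infty$. In any norm, $\|T(c\mathbf 1)-T(0)\|/\|c\mathbf 1\|\to1$, which rules out a Lipschitz constant below one.

(ii) Take $\delta^*$ from Lemma 1. Since $\sum_{k=1}^JP_{jk}=1-P_{j0}\le q<1$, Lemma 2 gives $\|r(\delta^t)\|_\infty\le q^t\|r(\delta^0)\|_\infty$. As $|\delta_j-\delta_j^*|\le r_j(\delta)$, this proves (2), so $\delta^t\to\delta^*$. The iteration started at any fixed point is constant, so that point equals $\delta^*$. □

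### Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Take $\delta=\delta^*+h$ in (6), and set $h_0=0$. Then

$$-\log\sum_{k=0}^JP_{jk}e^{-h_k}\;\le\;T_j(\delta^*+h)-\delta_j^*\;\le\;\log\sum_{k=0}^JP_{jk}e^{h_k}.$$

Both bounds equal $(\mathbf Ph)_j+O(\|h\|_\infty^2)$ as $h\to0$, so $\nabla T(\delta^*)=\mathbf P$.

The quantity $\hat s_jP_{jk}=\mathbb E[\pi_{ij}^*\pi_{ik}^*]$ is symmetric in $j$ and $k$. Thus $\mathbf P$ is self-adjoint for the inner product $\langle u,v\rangle_s=\sum_{j=1}^J\hat s_ju_jv_j$, and its operator norm for $\|\cdot\|_s$ is $\rho$. Lemma 2 says that $0\le r(T(\delta))\le\mathbf P\,r(\delta)$, and taking norms gives (3).

For sharpness, choose $v\ne0$ with $\|\mathbf Pv\|_s=\rho\|v\|_s$. Since $\mathbf P|v|\ge|\mathbf Pv|$ componentwise, we may take $v\ge0$. At $\delta=\delta^*+\varepsilon v$ with $\varepsilon\downarrow0$,

$$r(\delta)=\varepsilon v+O(\varepsilon^2),\qquad r(T(\delta))=\varepsilon\mathbf Pv+O(\varepsilon^2).$$

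Hence $\|r(T(\delta))\|_s/\|r(\delta)\|_s\to\rho$.

Finally, $\rho$ is at most the largest row sum of $\mathbf P$, which is $q$, and

$$\rho\ge\frac{\langle\mathbf 1,\mathbf P\mathbf 1\rangle_s}{\langle\mathbf 1,\mathbf 1\rangle_s}=\frac{\mathbb E[(1-\pi_{i0}^*)^2]}{1-\hat s_0}\ge1-\hat s_0 .\qquad\square$$

*Proof of Proposition 3.* A step of $T_\lambda$ multiplies the numerator of $\pi_{ij}$ in (4) by $\hat s_j/\mathcal S_j(\delta)$, and the denominator is nondecreasing in $\delta$. Also, $\pi_{i0}(-c\mathbf 1)\to1$ as $c\to\infty$, and $\pi_{i0}\to0$ when any coordinate of $\delta$ tends to $+\infty$. Together with continuity, these are the only facts used in Lemma 1. So a fixed point $\delta^*$ exists. Define $\mathbb E_j$ and $P_{j0}>0$ as before.

Let $M(\delta)=\exp(\|\delta-\delta^*\|_\infty/\lambda)$, abbreviated to $M$. Each ratio $w_{ih}=I_{ih}(\delta)/I_{ih}(\delta^*)$ lies in $[1/M,M]$. Fix a product $j$ in nest $g$, and let $A_i$ be the denominator of $\pi_{ij}$ at $\delta$ divided by its value at $\delta^*$. With $p_{ih}=\sum_{k\in h}\pi_{ik}^*$, the computation in Lemma 2 gives

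$$A_i=w_{ig}^{1-\lambda}\Big(\pi_{i0}^*+\sum_hp_{ih}w_{ih}^\lambda\Big),\qquad y_j:=e^{(T_{\lambda,j}(\delta)-\delta_j^*)/\lambda}=\frac1{\mathbb E_j[1/A_i]}.$$

The weights in parentheses sum to one. Bounding $A_i$ directly and $1/A_i$ by (5), we get

$$\max\{A_i,1/A_i\}\le\pi_{i0}^*M^{1-\lambda}+(1-\pi_{i0}^*)M\le1+(1-\lambda\pi_{i0}^*)(M-1),$$

where the last step is Bernoulli's inequality $M^{1-\lambda}\le1+(1-\lambda)(M-1)$. Since $y_j\le\mathbb E_j[A_i]$ and $1/y_j=\mathbb E_j[1/A_i]$,

$$M(T_\lambda(\delta))-1\le\Big(1-\lambda\min_jP_{j0}\Big)\big(M(\delta)-1\big).$$

The factor is below one and does not depend on $\delta$. Convergence and uniqueness follow as in Proposition 1. □
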